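# When is Voronoi integration unbiased?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voronoi integration weights each random sample by the volume of its Voronoi cell. It is unbiased for a stationary Poisson process, and biased for uniform samples in a bounded window such as a pixel.

In this work, we determine which Poisson and i.i.d. sampling schemes make it unbiased. In $\mathbf R^d$, $d\ge2$, we prove a Liouville theorem: the Poisson process must be stationary, with no regularity or growth assumed of its intensity. In a convex window, for every $n\geq 2$, exactly one law of $n$ i.i.d. samples makes the clipped Voronoi estimator unbiased.

For polytopes and smooth convex windows, we show that the density of this law is bounded above and below uniformly in $n$, and tends to 1 away from the boundary. The resulting rule has positive weights summing to one and uses no auxiliary points. It attains the optimal mean square error $n^{-1-2\alpha/d}$ for every Hölder smoothness $\alpha\le 3/2$, with no boundary condition on the integrand.

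## 1 Monte Carlo methods and Voronoi weights

### 1.1 Background on Voronoi integration

The Monte Carlo average of $n$ independent samples is unbiased, and its variance has order $n^{-1}$ however regular the integrand is. One way to exploit regularity is to let each sample represent the part of the domain that is closest to it.

Let $d\ge2$, and let $W$ be either $\mathbf R^d$ or a convex body of volume 1. We write $|\cdot|$ for the Euclidean norm and for volume. Given a locally finite set $S\subset W$, let $C_S(x)$ be the Voronoi cell of $x\in S$, and let $N(y)$ be the point of $S$ nearest to $y$. The Voronoi estimator is

$$E_W(f)=\sum_{x\in S}f(x)\,|C_S(x)\cap W|=\int_W f(N(y))\,dy, \tag{1}$$

with value 0 if $S$ is empty. For bounded $W$, this is the clipped estimator of Vandewièle, Chenavier, Delepoulle and Renaud [15].

For random $S$, we call $E_W$ *unbiased* if $\mathbb E[E_W(f)]=\int_Wf$ for all Borel $f\ge0$. Both sides are measures in $f$, so it suffices to test smooth compactly supported functions.

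### 1.2 The bias of Voronoi reweighting

For a stationary Poisson process of intensity $n$, it is shown in [15] that (1) is unbiased, with variance $O(n^{-1-2\alpha/d})$ when $f$ is compactly supported and $\alpha$-Hölder on $\mathbf R^d$, $\alpha\le1$. Unbiasedness is here an instance of conservation of intensity under invariant transport [10, Proposition 2.3]. The variance bound does not cover an integrand that is nonzero on the boundary of a pixel. For the indicator of a convex body, the variance has exact order $n^{-1-1/d}$ [13].

Clipping the cells integrates constants exactly, but it creates a bias. Existing remedies change the cells or the weights. Vořechovský et al. [17] periodize the sample, Guo and Eisemann [9] rescale the weights of boundary cells, and [15] adds auxiliary nuclei around the window. The leave-one-out rule of Leluc et al. [11] is unbiased with variance $O(n^{-1-2\alpha/d})$ for $\alpha\le1$, but its weights can be negative. In statistics, the same bias affects nearest-neighbour matching, where it has been bounded and expanded as $n\to\infty$ [1, 16].

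According to a remark in [15, Section 2], a process confined to the window should give a biased estimator because it is not stationary. This suggests a question that we have not found in the literature: *if the estimator (1) is left unchanged, which sampling laws make it exactly unbiased?* We answer it for Poisson processes in the whole space and for i.i.d. samples in a window.

## 2 Unbiased approximation using a Poisson–Voronoi tessellation

**Theorem 1.** *Let $S$ be the set of points of a Poisson process in $\mathbf R^d$ whose intensity measure $\mu$ is locally finite and nonzero. The following are equivalent:*

*(i) the estimator $E_{\mathbf R^d}$ is unbiased;*

*(ii) $\mu$ is a constant multiple of Lebesgue measure.*

In analytic terms, the only locally integrable functions $\rho\ge0$ satisfying

$$\rho(x)\int_{\mathbf R^d}\exp\Big(-\int_{B(y,|x-y|)}\rho\Big)\,dy=1\quad\text{for almost every }x$$

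are constants.

The Poisson assumption cannot be dropped. With probability $1/2$, translate $\mathbf Z^d$ by a vector with density $1+\cos2\pi x_1$ on $[0,1]^d$. Otherwise, translate $2\mathbf Z^d$ by a vector with density $2^{-d}(1-\cos 2\pi x_1)$ on $[0,2]^d$. The two biases cancel, although the intensity is not constant.

The closest earlier results are the bias expansions of [1] and [16, Theorem 2]. For $n$ samples from a fixed smooth density $q$, an integration by parts puts their leading term in the form of a constant times $n^{-2/d}\int q^{-2/d}\Delta f$. This suggests that $\rho^{-2/d}$ should behave like a positive harmonic function. In Theorem 1, however, there is no large parameter, and $\rho$ could a priori vary on the scale of a single cell.

The proof studies the mean squared distance $u(y)=\mathbb E|N(y)-y|^2$ in three steps.

1. An exact monotonicity formula gives a doubling property of $u$. It is analogous to the doubling property of nonnegative solutions of adjoint elliptic equations [7].
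2. Comparing $\rho$ with every constant intensity shows that $N(y)-y$ is nearly isotropic for most $y$ in a large ball. As in [4], this uses order preservation together with conservation of mass.
3. The anisotropy is summable over dyadic scales, which plays the role of the Dini mean oscillation condition of [5]. Averages of $u$ at all scales are therefore comparable.

These references are sources of ideas only, and the required estimates are proved here. See Appendices A–C for the proof.

## 3 Application to integration over a bounded window

### 3.1 A sampling law for the clipped estimator

Let $W$ be a convex body of volume 1, and let $S$ consist of $n\ge2$ i.i.d. points of $W$. For an integrable function $g\ge0$ on $W$, write $g(B)=\int_{B\cap W}g$. With $B_{y,x}=B(y,|x-y|)$ and $\varphi(t)=(1-t/n)_+^{n-1}$, set

$$Tg(x)=\Big(\int_W\varphi\big(g(B_{y,x})\big)\,dy\Big)^{-1}. \tag{2}$$

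**Theorem 2.** *(i) For every $n\ge2$, exactly one sampling law makes $E_W$ unbiased. It has a continuous positive density $q_n$, and $nq_n$ is the increasing limit of the sequence $g_0=0$, $g_{k+1}=Tg_k$.*

*If $W$ is a polytope or has a $C^2$ boundary, then moreover:*

*(ii) $c\le q_n\le C$ on $W$, for positive constants depending only on $W$;*

*(iii) $q_n\to1$ uniformly on compact subsets of the interior of $W$, but not uniformly on $W$.*

Assertion (i) follows from a short monotonicity argument. Adding nuclei in one place can only shrink the other cells, a property familiar from the inversion of demand for substitute goods [3]. Assertion (ii) is the main point. It is a Harnack inequality up to the boundary, corners included, and it shows that unbiasedness is obtained without undersampling any part of the window.

### 3.2 Mean square error

For $0<\alpha\le1$, let $\|f\|_\alpha$ be the $\alpha$-Hölder constant of $f$ on $W$. For $1<\alpha\le2$, let it be $\sup_W|\nabla f|$ plus the $(\alpha-1)$-Hölder constant of $\nabla f$. Let $\omega_d$ be the volume of the unit ball, and put $\gamma_d=\Gamma(1+2/d)\,\omega_d^{-2/d}$.

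**Proposition 3.** *Let $W$ be a polytope or have a $C^2$ boundary.*

*(i) If the samples have density $q_n$, then for $0<\alpha\le2$,*

$$\mathbb E\Big[\Big(E_W(f)-\int_Wf\Big)^2\Big]\le C\|f\|_\alpha^2\;n^{-1-\min(2\alpha,3)/d}.$$

*(ii) If the samples are uniform, or their densities tend to 1 uniformly on $W$, then for $f(x)=|x|^2$,*

$$n^{2/d}\Big(\mathbb E[E_W(f)]-\int_Wf\Big)\longrightarrow\gamma_d\,\big(d+1-2^{2/d}d\big)<0.$$

For $\alpha\le3/2$, no randomized method using $n$ function values has a better worst-case order than (i) [2, 12].

On a planar pixel, (i) gives a mean square error $O(n^{-5/2})$ for every smooth integrand. The bound of [11] is $O(n^{-2})$. By (ii), the clipped estimator with uniform samples has mean square error at least of order $n^{-2}$ for $f=|x|^2$. The stationary Poisson estimator has variance of order $n^{-3/2}$ even when $f$ is a nonzero constant on the pixel.

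See Appendices A, C and D for the proofs.

## 4 Discussion and perspectives

Stationarity is necessary for unbiased Poisson–Voronoi integration in the whole space. In a window, it can be replaced by a unique sampling density, which does not depend on the integrand. One density therefore serves every pixel of an image.

We have no closed formula for $q_n$, and we have not studied the numerical cost of the iteration in Theorem 2. Proposition 3 concerns exact evaluations of $f$. Conditionally centred noise in the evaluations, as in path tracing, preserves unbiasedness but adds its own variance.

It would be interesting to describe $q_n$ within distance $n^{-1/d}$ of the boundary, and to extend Theorem 2(ii) to all convex bodies and to the hemisphere of directions.

## Appendix A. The unbiasedness equation

We treat two models together.

- **(P)** $W=\mathbf R^d$, the process is Poisson with intensity measure $\mu$, and $\varphi(t)=e^{-t}$.
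- **(B)** $W$ is a convex body of volume 1, there are $n\ge2$ i.i.d. points with law $\mu/n$, and $\varphi(t)=(1-t/n)_+^{n-1}$.

In both models, define $T$ by (2) and put $\Phi(t)=\int_0^t\varphi$. Then $1-\Phi(t)\le\varphi(t)\le e^{-t/2}$. For a locally integrable $g\ge0$ on $W$, let

$$p_g(y,x)=g(x)\,\varphi\big(g(B_{y,x})\big).$$

Since $r\mapsto g(B(y,r))$ is continuous,

$$\int_Wp_g(y,x)\,dx=\Phi(g(W)). \tag{3}$$

Suppose that $E_W$ is unbiased. Every cell meets $W$ in positive volume, so testing on indicators of null sets shows that $\mu$ has a density $\rho$. In (P), we also have $\rho(W)=\infty$. Otherwise, with positive probability, $S$ would be a single point of some fixed ball, and the estimator of the volume of that ball would be infinite. Thus $\Phi(\rho(W))=1$ in both models.

For any density with $\Phi(\rho(W))=1$, the point $N(y)$ has density $p_\rho(y,\cdot)$. This follows from the Mecke formula in (P) and from independence in (B). By (1), unbiasedness is therefore equivalent to

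$$\int_Wp_\rho(y,x)\,dy=1\quad\text{for almost every }x\in W, \tag{4}$$

that is, to $\rho=T\rho>0$ almost everywhere. We always use the version of $\rho$ that equals $T\rho$ everywhere.

**Proof of Theorem 2(i).** For integrable $g\ge0$, the integral in (2) is positive and continuous in $x$, so $Tg$ is finite, positive and continuous. The map $T$ is order preserving.

We claim that $g_k(W)<n$ and $g_{k+1}>g_k$ everywhere. This holds for $k=0$, as $g_1=1$. Assume it for $k$. Since $\varphi$ is strictly decreasing on $[0,n]$, we get $g_{k+2}>g_{k+1}$. Integrating (3) over $y$ gives

$$\Phi(g_{k+1}(W))=\int_W\frac{g_{k+1}}{g_{k+2}}<1,$$

so $g_{k+1}(W)<n$. This proves the claim.

The limit $\rho=\lim g_k$ satisfies $\rho(W)\le n$, and $\rho=T\rho$ by dominated convergence. Then $\Phi(\rho(W))=\int_W\rho/T\rho=1$, so $\rho(W)=n$. Hence $q_n=\rho/n$ is a probability density giving an unbiased estimator.

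If $\rho'$ is another solution of mass $n$, induction gives $\rho'\ge g_k$ for all $k$. Thus $\rho'\ge\rho$, and equality of the masses gives $\rho'=\rho$. ∎

## Appendix B. A Harnack inequality

Throughout this appendix, $E_W$ is unbiased. In (B), we place the origin in the interior of $W$. The constants $c,C$ depend only on $d$ and $W$, and $C_k$ also on $k$. **They never depend on $n$ or $\rho$.** The notation $a\asymp a'$ means $ca\le a'\le Ca$.

Let $D=\operatorname{diam}W\in(0,\infty]$. Let $\sigma$ and $\nu$ be the surface measure and outer normal of $\partial W$. All boundary terms vanish in (P). By convexity, for $x\in W$ and $r\le D$, the set $W\cap B(x,r)$ contains a ball of radius $cr$.

Put

$$\delta(y)=|N(y)-y|,\qquad u(y)=\mathbb E[\delta(y)^2],\qquad s(y)=\sqrt{u(y)}.$$

We have $\mathbb P(\delta(x)>r)=1-\Phi(\rho(B(x,r)))$ and $B_{y,x}\subset B(x,2|y-x|)$. As $d\geq 2$, it follows that

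$$\frac1{\rho(x)}\ge\int_W\mathbb P\big(\delta(x)>2|y-x|\big)\,dy\ge c\,\mathbb E[\delta(x)^d]\ge c\,s(x)^d. \tag{5}$$

Hence $s$ is finite somewhere. Since $\delta$ is 1-Lipschitz, $s$ is finite everywhere and 1-Lipschitz, and $0<s\le D$ on $W$. Differentiating under the expectation gives $\nabla u(y)=2\,\mathbb E[y-N(y)]$. Consequently, for every $x_0$,

$$\mathbb E|N(y)-x_0|^2-|y-x_0|^2=u(y)-(y-x_0)\cdot\nabla u(y). \tag{6}$$

For $x_0\in W$, write

$$W_R=W\cap B(x_0,R),\qquad I(R)=\int_{W_R}u.$$

### B.1 Monotonicity and local estimates

**Lemma 4.** *The function $R^{-d-1}I(R)$ is nonincreasing. For $R\le D$,*

$$R\int_{\partial W\cap W_R}u\,d\sigma\le CI(R).$$

*Proof.* Unbiasedness for $f=(R^2-|\cdot-x_0|^2)_+$ gives

$$\int_{W_R}\big(R^2-|y-x_0|^2\big)\,dy\ge\mathbb E\int_{W_R}\big(R^2-|N(y)-x_0|^2\big)\,dy.$$

Thus (6) has a nonnegative integral over $W_R$. By the divergence theorem, for almost every $R$,

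$$RI'(R)+\int_{\partial W\cap W_R}u(y)\,(y-x_0)\cdot\nu\,d\sigma\le(d+1)I(R). \tag{7}$$

The boundary term is nonnegative by convexity, which proves the first assertion.

For the second, choose a ball $B(x_1,cR)\subset W_R$. Then $(y-x_1)\cdot\nu\ge cR$ on $\partial W$. Apply (7) with centre $x_1$ and a radius in $[2R,3R]$, and use $I(4R)\le4^{d+1}I(R)$. ∎

From now on, $\theta=1/(d+2)$.

**Lemma 5.** *If $x,z\in W$, $K\ge1$ and $|z-x|\le Ks(x)$, then*

$$cK^{-d-1}\le \frac{s(z)}{s(x)}\le CK^{1-\theta}. \tag{8}$$

*Moreover $\rho\asymp s^{-d}$, and for all $k\ge0$,*

$$\mathbb E[\delta(x)^k]\le C_ks(x)^k,\qquad\int_W|y-x|^kp_\rho(y,x)\,dy\le C_ks(x)^k. \tag{9}$$

*Proof.* On $B(z,s(z)/2)$ we have $s\ge s(z)/2$, and this ball lies in $B(x,2Ks(x))$. Lemma 4, with centre $x$, gives

$$c\,s(z)^{d+2}\le(2K)^{d+1}\int_{W\cap B(x,s(x))}u\le CK^{d+1}s(x)^{d+2}.$$

This is the upper bound in (8). If $t=s(x)/s(z)\ge1$, exchanging $x$ and $z$ gives $t\le C(Kt)^{1-\theta}$. Hence $t\le CK^{d+1}$, which is the lower bound.

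By Markov's inequality, for every $z\in W$,

$$\rho(B(z,2s(z)))\ge\mathbb P(\delta(z)\le2s(z))\ge3/4.$$

Suppose $K$ is large and $Ks(x)\le D$. Then $W\cap B(x,Ks(x))$ contains at least $cK^{d\theta}$ disjoint balls of radius $2CK^{1-\theta}s(x)$. By (8), each has $\rho$-mass at least $3/4$. Therefore

$$\rho(B(x,r))\ge c\,(r/s(x))^{d\theta}-C\qquad(0\le r\le D).$$

This proves the first bound in (9).

If $y\in W$ and $|y-x|=Ks(x)$ with $K\ge1$, then (8) gives $|y-x|\ge cK^\theta s(y)$. The last display, applied at $y$, yields

$$\varphi(\rho(B_{y,x}))\le C\exp\big(-cK^{d\theta^2}\big).$$

This also holds for $K<1$. Integrating over $y$ gives $1/\rho(x)\le Cs(x)^d$. Together with (5), we obtain $\rho\asymp s^{-d}$ and the second bound in (9). ∎

For the rest of this appendix, fix $x_0\in W$ and a finite $R\in[s_0,D]$, where $s_0=s(x_0)$. Put

$$\varepsilon=(s_0/R)^\theta,\qquad m=(d+2)^2.$$

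For $t\ge1$, Lemmas 4 and 5 give

$$I(tR)\le t^{d+1}I(R),\qquad s\le C\varepsilon R\,t^{1-\theta}\ \text{ on }W_{tR}. \tag{10}$$

Since $m\theta>d+1$, summation over dyadic annuli gives

$$\int_{W\setminus W_R}u(x)\Big(\frac{s(x)}{|x-x_0|}\Big)^mdx\le C\varepsilon I(R). \tag{11}$$

To control the layer near the boundary, let $b(y)=\operatorname{dist}(y,\partial W)$ and

$$\ell(y)=\big(1+b(y)/s(y)\big)^{-4d-6}.$$

In (P), $b=\infty$ and $\ell=0$.

**Lemma 6.** *We have $\int_{W_{2R}}u\ell\le C\varepsilon I(R)$.*

*Proof.* At points of $W_{2R}$ where $b>R$, we have $\ell\le s/R\le C\varepsilon$. Write each remaining point as $y=tz$, with $z\in\partial W$ and $0\le t\le1$. Convexity gives $b(y)\ge c(1-t)$. Hence $|y-z|\le Cb(y)$ and $z\in W_{CR}$.

Let $K=1+|y-z|/s(y)$. Then $\ell(y)\le CK^{-4d-6}$, and $s(y)\le CK^{d+1}s(z)$ by (8). Therefore

$$u(y)\ell(y)\le Cu(z)K^{-2(d+2)}\le Cu(z)\Big(1+\frac{(1-t)|z|}{s(z)}\Big)^{-2}.$$

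The volume element satisfies $dy\le|z|\,dt\,d\sigma(z)$. After integration in $t$, these points contribute at most $C\int_{\partial W\cap W_{CR}}us\,d\sigma$. This is at most $C\varepsilon I(R)$, by (10) and Lemma 4 with radius $\min(CR,D)$. ∎

### B.2 Comparison with constant intensities

For $\lambda>0$, let $p_\lambda$ be the kernel associated with the constant function $\lambda$ on $W$. Let $L_\lambda=\{x\in W:\rho(x)\le\lambda\}$, and define

$$G_\lambda(y)=\int_{L_\lambda}\big(p_\lambda(y,x)-p_\rho(y,x)\big)\,dx.$$

Put $g=\max(\rho,\lambda)$. By (3), both $p_g(y,\cdot)$ and $p_\rho(y,\cdot)$ have integral 1. Adding and subtracting $p_g$ therefore gives

$$\begin{aligned}G_\lambda(y)={}&\int_{L_\lambda}\lambda\,\big[\varphi(\lambda|B_{y,z}\cap W|)-\varphi(g(B_{y,z}))\big]\,dz\\&+\int_{W\setminus L_\lambda}\rho(x)\big[\varphi(\rho(B_{y,x}))-\varphi(g(B_{y,x}))\big]\,dx.\end{aligned} \tag{12}$$

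Both integrands are nonnegative. We may thus set

$$G(y)=\int_0^\infty G_\lambda(y)\,\lambda^{-1-2/d}\,d\lambda\in[0,\infty].$$

**Lemma 7.** *We have $\int_{W_R}G\le C\varepsilon I(R)$.*

*Proof.* Fix $x\in L_\lambda$, so that $\lambda\ge cs(x)^{-d}$. Since $p_\lambda(y,x)\le\lambda e^{-c\lambda|y-x|^d}$, the second bound in (9) also holds for $p_\lambda$.

If $|y-x|\le b(x)/2$, then $B_{y,x}\subset W$ and $p_\lambda(y,x)=\lambda\varphi(\lambda\omega_d|y-x|^d)$. This last function of $y$ has integral 1 over $\mathbf R^d$. Markov's inequality for the other values of $y$ gives

$$\int_Wp_\lambda(y,x)\,dy\le1+C\ell(x).$$

Choose a $1/R$-Lipschitz function $\chi$ on $W$ with $\mathbf 1_{W_R}\le\chi\le\mathbf 1_{W_{2R}}$. By (4),

$$\int_W\chi(y)(p_\lambda-p_\rho)(y,x)\,dy\le C\chi(x)\ell(x)+\int_W|\chi(y)-\chi(x)|\,(p_\lambda+p_\rho)(y,x)\,dy.$$

For $x\in W_{4R}$, the last integral is at most $Cs(x)/R\le C\varepsilon$. For $x\notin W_{4R}$, only points with $|y-x|\ge|x-x_0|/2$ contribute to it. The right-hand side is thus at most $Ch(x)$, where

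$$h=\ell\,\mathbf 1_{W_{2R}}+\varepsilon\,\mathbf 1_{W_{4R}}+\Big(\frac{s}{|\cdot-x_0|}\Big)^m\mathbf 1_{W\setminus W_{4R}}$$

does not depend on $\lambda$.

Integrating over $x\in L_\lambda$ gives $\int_W\chi G_\lambda\le C\int_{L_\lambda}h$. Here Fubini's theorem applies by (3). Finally,

$$\int_{\rho(x)}^\infty\lambda^{-1-2/d}\,d\lambda=\frac d2\,\rho(x)^{-2/d}\le Cu(x).$$

Hence $\int_{W_R}G\le C\int_Wuh$. We conclude by Lemma 6, (10) and (11). ∎

We now use $G$ to control the anisotropy of the nearest point. Define

$$A(y)=\mathbb E[Q(N(y)-y)],\qquad Q(v)=vv^{\mathsf T}-\frac{|v|^2}{d}\,\mathrm{Id}.$$

In operator norm, $\|A\|\le u$.

**Lemma 8.** *We have*

$$\int_{W_R}\|A\|\le\frac{C\,I(R)}{\log^2(2R/s_0)}.$$

*Proof.* Since $\|A\|\le u$, we may assume that $\varepsilon$ is smaller than a fixed constant. Set

$$M=\tfrac18\log(1/\varepsilon),\qquad K=c_1M^{1/(d(d+2))},$$

where $c_1$ is chosen below. For small $\varepsilon$ we have $K\ge1$.

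In (B), some $z$ satisfies $\rho(z)\le n$, hence $s(z)\ge cn^{-1/d}$. By (8), $s_0\ge cs(z)^{d+2}$, so $\varepsilon\ge cn^{-1/d}$. Thus $n\ge2M$ when $\varepsilon$ is small. In both models, it follows that

$$-\varphi'\ge\tfrac12e^{-2M}\quad\text{on }[0,M].$$

Let $y\in W$, and first suppose that $V=B(y,Ks(y))$ lies in $W$. By Lemma 5,

$$\rho\le\Lambda:=CK^{d(d+1)}s(y)^{-d}\quad\text{on }V.$$

Choose $c_1$ so that $\Lambda|V|\le M$. For $\lambda\le\Lambda$, formula (12) gives

$$G_\lambda(y)\ge\frac\lambda2\,e^{-2M}\iint_{V^2}\min\big(\rho(x)-\lambda,\ \lambda-\rho(z)\big)_+\,dx\,dz.$$

Indeed, for $z\in V$, the first bracket in (12) is at least $\frac12e^{-2M}\int_{B_{y,z}}(\rho-\lambda)_+$. This accounts for the pairs with $|x-y|<|z-y|$. For $x\in V$, the second bracket is at least $\frac12e^{-2M}\int_{B_{y,x}}(\lambda-\rho)_+$, which accounts for the other pairs.

Let $\bar\rho$ be the mean of $\rho$ on $V$. Integration over $\lambda\le\Lambda$ yields

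$$G(y)\ge\frac{e^{-2M}}{8\Lambda^{2/d}}\iint_{V^2}(\rho(x)-\rho(z))_+^2\,dx\,dz\ge\frac{e^{-2M}}{8\Lambda^{2/d}}\Big(\int_V|\rho-\bar\rho|\Big)^2.$$

The function $x\mapsto\varphi(\rho(B_{y,x}))$ is radial about $y$, and $Q$ has mean zero on every sphere centred at the origin. We may therefore replace the factor $\rho(x)$ by $\rho(x)-\bar\rho$ in $\int_VQ(x-y)p_\rho(y,x)\,dx$. Using (9) for the contribution from outside $V$, we get

$$\begin{aligned}\|A(y)\|&\le K^2u(y)\int_V|\rho-\bar\rho|+\mathbb E\big[\delta(y)^2\mathbf 1_{\delta(y)>Ks(y)}\big]\\&\le Ce^{2M}\sqrt{u(y)G(y)}+CM^{-2}u(y).\end{aligned}$$

If $V\not\subset W$, then $b(y)\le Ks(y)$, so $\|A(y)\|\le u(y)\le Ce^Mu(y)\ell(y)$.

By the Cauchy–Schwarz inequality and Lemmas 6 and 7,

$$\int_{W_R}\|A\|\le C\big(e^{2M}\varepsilon^{1/2}+M^{-2}+e^M\varepsilon\big)I(R)\le CM^{-2}I(R).$$

Since $M=\frac\theta8\log(R/s_0)$, this proves the lemma. ∎

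### B.3 Averages at different scales

Let $w(x)=(1-|x|^2)_+^3$, and define

$$U(x_0,R)=R^{-d}\int_Wu(y)\,w\Big(\frac{y-x_0}R\Big)\,dy.$$

Lemma 4 and the Lipschitz property of $s$ give

$$U(x_0,R)\asymp R^{-d}I(R),\qquad U(x_0,s_0)\asymp u(x_0). \tag{13}$$

Let $\beta(x_0,R)$ be the essential supremum of $(y-x_0)\cdot\nu(y)/R$ over $y\in\partial W\cap W_R$, with value 0 if this set is $\sigma$-null.

**Lemma 9.** *For $s_0\le R\le D$,*

$$\Big|R\,\frac{\partial}{\partial R}\log U(x_0,R)\Big|\le C\beta(x_0,R)+\frac C{\log^2(2R/s_0)}.$$

*Proof.* For a $C^3$ function $f$, define the Taylor remainder $r_f$ by

$$\mathbb E[f(N(y))]-f(y)=-\tfrac12\nabla f\cdot\nabla u+\frac{u}{2d}\Delta f+\tfrac12\operatorname{tr}(A\nabla^2f)+r_f(y).$$

If $f$ has compact support, the left-hand side has integral zero over $W$, by unbiasedness. Integration by parts gives

$$\frac{d+1}d\int_Wu\,\Delta f=\int_{\partial W}u\,\nabla f\cdot\nu\,d\sigma-\int_W\operatorname{tr}(A\nabla^2f)-2\int_Wr_f. \tag{14}$$

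Take

$$f(y)=\frac{R^2}8\Big(1-\frac{|y-x_0|^2}{R^2}\Big)_+^4.$$

Then $\nabla f(y)=-w((y-x_0)/R)\,(y-x_0)$, and direct differentiation shows that

$$\int_Wu\,\Delta f=R^{d+1}\,\partial_RU(x_0,R).$$

By Lemma 4, the boundary term in (14) has absolute value at most $C\beta(x_0,R)I(R)$. The next term is bounded by Lemma 8, because $\|\nabla^2f\|\le C\mathbf 1_{W_R}$ on $W$.

The third derivatives of $f$ are bounded by $C/R$. On $W_{2R}$, (9) and (10) therefore give $|r_f|\le Cs^3/R\le C\varepsilon u$. Outside $W_{2R}$,

$$0\le r_f(y)\le R^2\,\mathbb P\big(\delta(y)\ge|y-x_0|/2\big)\le Cu(y)\Big(\frac{s(y)}{|y-x_0|}\Big)^m.$$

Thus $\int_W|r_f|\le C\varepsilon I(R)$ by (11). We conclude by dividing (14) by $R^dU(x_0,R)\asymp I(R)$, since $\varepsilon\le C\log^{-2}(2R/s_0)$. ∎

## Appendix C. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** If $\rho$ is a positive constant, then $p_\rho$ is symmetric, and (4) follows from (3).

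Conversely, assume that the estimator is unbiased. Here $\beta=0$, and the bound in Lemma 9 is integrable against $dR/R$. Hence $U(x_0,R)$ has a limit $U_\infty\in(0,\infty)$ as $R\to\infty$, and

$$\Big|\log\frac{U(x_0,R)}{U_\infty}\Big|\le\frac C{\log(2R/s(x_0))}\qquad(R\ge s(x_0)). \tag{15}$$

The limit does not depend on $x_0$. Indeed, for large $R$,

$$|U(x_0,R)-U(x_1,R)|\le C|x_0-x_1|\,R^{-d-1}I(2R),$$

which tends to zero by (13). Taking $R=s(x_0)$ in (15) gives $u\asymp U_\infty$ everywhere. By Lemma 5,

$$0<\lambda_-:=\inf\rho\le\lambda_+:=\sup\rho<\infty.$$

Let $\lambda$ be either $\lambda_-$ or $\lambda_+$, and choose $x_j$ with $\rho(x_j)\to\lambda$. Since $T\lambda=\lambda$ and $\rho-\lambda$ has constant sign,

$$\Big|\frac1{\rho(x_j)}-\frac1\lambda\Big|=\int\Big|e^{-\rho(B_{y,x_j})}-e^{-\lambda|B_{y,x_j}|}\Big|\,dy\ge\int\kappa(z)\,|\rho(x_j+z)-\lambda|\,dz,$$

where

$$\kappa(z)=\int\mathbf 1_{|z-y|\le|y|}\,e^{-\lambda_+\omega_d|y|^d}\,dy.$$

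The function $\kappa$ has a positive lower bound on each bounded set. Hence $\rho(x_j+\cdot)\to\lambda$ in $L^1_{\mathrm{loc}}$. By dominated convergence, for every $z$,

$$u(x_j+z)=\int_0^\infty2r\,e^{-\rho(B(x_j+z,r))}\,dr\longrightarrow\gamma_d\lambda^{-2/d}.$$

As $u$ is bounded, $U(x_j,R)\to\gamma_d\lambda^{-2/d}\int w$ for every fixed $R$. Apply (15) at $x_j$, let $j\to\infty$, and then let $R\to\infty$. We obtain

$$U_\infty=\gamma_d\lambda^{-2/d}\int w.$$

This holds for both choices of $\lambda$, so $\lambda_-=\lambda_+$. ∎

**Proof of Theorem 2(ii).** We first check that

$$\sup_{x_0\in W}\int_0^D\beta(x_0,R)\,\frac{dR}R<\infty. \tag{16}$$

For a polytope, let $a_i$ be the distance from $x_0$ to the hyperplane of the $i$th facet. Then $\beta\le\sum_i(a_i/R)\mathbf 1_{R\ge a_i}$, and each term contributes at most 1 to the integral.

For a $C^2$ boundary, let $z$ be a boundary point nearest to $x_0$. For $y\in\partial W$ we have $(y-x_0)\cdot\nu(y)\le b(x_0)+C|y-z|^2$. Hence $\beta\le(b(x_0)/R+CR)\mathbf 1_{R\ge b(x_0)}$, and (16) holds again.

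Integrating Lemma 9 from $s_0$ to $D$ and using (13) gives $u(x_0)\asymp\int_Wu$ for every $x_0\in W$. By Lemma 5, $\sup\rho\le C\inf\rho$. Since $\rho=nq_n$ and $\int_Wq_n=1=|W|$, the assertion follows. ∎

**Proof of Theorem 2(iii).** We now indicate the dependence on $n$. By (ii) and Lemma 5, $\tilde u_n:=n^{2/d}u_n\asymp1$.

*Step 1: limits at the scale of a cell.* Suppose that, along a subsequence, $x_n$ tends to an interior point and $q_n(x_n)\to\lambda$. On $\widetilde W_n=n^{1/d}(W-x_n)$, the function $\tilde q_n(z)=q_n(x_n+n^{-1/d}z)$ satisfies

$$\frac1{\tilde q_n(z)}=\int_{\widetilde W_n}\Big(1-\frac{\tilde q_n(B_{y,z})}n\Big)_+^{n-1}dy.$$

We extend $\tilde q_n$ by zero. The sets $\widetilde W_n$ eventually contain any given ball, and the integrand is at most $e^{-c|y-z|^d}$.

Along any subsequence where $\tilde q_n$ has a weak-* limit $q$ in $L^\infty$, the masses of balls converge. By dominated convergence, $\tilde q_n\to Tq$ pointwise, where $T$ is the operator of model (P). Thus $q=Tq>0$ almost everywhere. By Theorem 1, $q$ is constant, and evaluation at $z=0$ identifies the constant as $\lambda$. Dominated convergence in the formula $u_n(y)=\int_0^\infty2r\,\mathbb P(\delta(y)>r)\,dr$ now gives

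$$\tilde u_n(x_n+n^{-1/d}z)\longrightarrow\gamma_d\lambda^{-2/d}\quad\text{for every }z. \tag{17}$$

*Step 2: limits at the scale of the window.* From any subsequence, extract one along which $\tilde u_n$ converges weak-* to some $v\in L^\infty(W)$ and its boundary values converge weak-* to some $\tau\in L^\infty(\partial W)$.

Lemma 8 with $R=D$ gives $n^{2/d}\int_W\|A_n\|\to0$. For a fixed smooth compactly supported $f$, (9) gives $r_f=O(n^{-3/d})$. Hence (14) yields

$$\frac{d+1}d\int_Wv\,\Delta f=\int_{\partial W}\tau\,\nabla f\cdot\nu\,d\sigma.$$

By density and the trace theorem, this holds for all $f\in H^2(W)$.

On a bounded convex domain, for every $v\in L^2$, the problem $f-\Delta f=v$ with boundary condition $\nabla f\cdot\nu=0$ has a solution in $H^2$ [8, Theorem 3.2.1.3]. For this solution,

$$0=\int_Wv\,\Delta f=-\int_W\big(|\nabla f|^2+|\Delta f|^2\big).$$

Thus $f$, and therefore $v$, is constant.

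*Step 3: matching the scales.* Within the subsequence of Step 2, take $x_n$ and $\lambda$ as in Step 1. Fix $R>0$ smaller than the distance from $\lim x_n$ to $\partial W$. For fixed large $K$, Step 2 and (17) give

$$n^{2/d}U_n(x_n,R)\to v\int w,\qquad n^{2/d}U_n(x_n,Kn^{-1/d})\to\gamma_d\lambda^{-2/d}\int w.$$

For large $n$, $\beta$ vanishes between these two radii. By Lemma 9, the logarithms of the two limits differ by at most $C/\log K$. Letting $K\to\infty$ gives $\lambda=(\gamma_d/v)^{d/2}$.

This value does not depend on the points $x_n$, so $q_n$ converges to it locally uniformly along the subsequence. By (ii) and $\int_Wq_n=1$, the value is 1. Since the initial subsequence was arbitrary, the whole sequence converges.

Finally, uniform convergence on $W$ would contradict unbiasedness by Proposition 3(ii), whose proof does not use Theorem 2. ∎

## Appendix D. Proof of Proposition 3

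*(i)* The estimator is unbiased, so it suffices to bound its variance. Let $N'$ and $\delta'$ be the nearest-point map and the distance function of the first $n-1$ samples. Adding a sample at $x$ changes the estimator by

$$J(x)=\int_W\big(f(x)-f(N'(y))\big)\,\mathbf 1_{|y-x|<\delta'(y)}\,dy.$$

The Efron–Stein inequality [6] bounds the variance of a function $Z$ of independent variables by $\sum_i\mathbb E[(Z-Z_i)^2]$, whenever $Z_i$ does not depend on the $i$th variable. With Theorem 2(ii), it gives

$$\mathbb V[E_W(f)]\le Cn\int_W\mathbb E[J(x)^2]\,dx. \tag{18}$$

The lower bound on $q_n$ gives $\mathbb P(\delta'(y)>r)\le e^{-cnr^d}$. Hence, for $0\le k\le2$,

$$\big\|\delta'(y)^k\,\mathbf 1_{\delta'(y)>|y-x|}\big\|_{L^2(\mathbb P)}\le Cn^{-k/d}e^{-cn|y-x|^d}. \tag{19}$$

By homogeneity, assume $\|f\|_\alpha\le1$. On the domain of integration of $J(x)$, we have $|x-N'(y)|\le2\delta'(y)$. For $\alpha\le1$, Minkowski's inequality and (19) give $\|J(x)\|_{L^2(\mathbb P)}\le Cn^{-1-\alpha/d}$, and (18) gives the result.

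For $1<\alpha\le2$, Taylor's formula at $x$ gives $J(x)=\nabla f(x)\cdot H(x)+J_1(x)$. Here $\|J_1(x)\|_{L^2(\mathbb P)}\le Cn^{-1-\alpha/d}$ as before, and

$$H(x)=\int_W(x-N'(y))\,\mathbf 1_{|y-x|<\delta'(y)}\,dy.$$

The integrand of $H$ is almost everywhere the gradient in $y$ of the Lipschitz function $\frac12(\delta'(y)^2-|y-x|^2)_+$. The divergence theorem therefore gives a version of Sibson's identity [14] with a boundary term:

$$H(x)=\frac12\int_{\partial W}\big(\delta'(y)^2-|y-x|^2\big)_+\,\nu(y)\,d\sigma(y).$$

By (19),

$$\|H(x)\|_{L^2(\mathbb P)}\le Cn^{-2/d}a(x),\qquad a(x)=\int_{\partial W}e^{-cn|y-x|^d}\,d\sigma(y).$$

Convexity gives $\sigma(\partial W\cap B(x,r))\le Cr^{d-1}$, so $\sup a\le Cn^{-1+1/d}$. Fubini's theorem gives $\int_Wa\le Cn^{-1}$. Therefore

$$\int_W\mathbb E|H(x)|^2\,dx\le Cn^{-2-3/d}.$$

Substituting in (18), we obtain $\mathbb V[E_W(f)]\le C\,(n^{-1-2\alpha/d}+n^{-1-3/d})$.

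*(ii)* Identity (6) does not require unbiasedness. For $f=|x|^2$, it gives

$$\mathbb E[E_W(f)]-\int_Wf=(d+1)\int_Wu_n-\int_{\partial W}u_n(y)\,y\cdot\nu\,d\sigma.$$

Since the sampling densities tend uniformly to 1, the probability $\mathbb P(\delta(y)>rn^{-1/d})$ tends to $e^{-\omega_dr^d}$ at interior points. It tends to $e^{-\omega_dr^d/2}$ at boundary points with a unique supporting hyperplane, hence $\sigma$-almost everywhere on $\partial W$. For large $n$, it is at most $e^{-cr^d}$ throughout $W$.

Consequently, $n^{2/d}u_n$ converges boundedly to $\gamma_d$ in the interior, and to $2^{2/d}\gamma_d$ almost everywhere on the boundary. Since $\int_{\partial W}y\cdot\nu\,d\sigma=d$, the stated limit follows. It is negative because $(1+1/d)^d<e<4$. ∎
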